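\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}
\title{Group Testing with Few Positive Responses:\\ Short Proofs and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
De Bonis derived her results on non-adaptive and two-stage group testing with few positive responses from a two-sided estimate on the size of $(p,d)$-cover free families in which any $d$ members cover at most $s$ points. We give a short, self-contained treatment of this estimate. The upper bound is proved in full, and its hardest case reduces to one pigeonhole step. The lower bound is false as printed. We give counterexamples and prove it for all $s\ge d$ with the main term of the exponent multiplied by $2/5$. This is enough to show that, with $n\ge 2d$ elements, at most $d$ defectives and a budget of at least $18d\log(en/d)$ tests, two stages need only a constant factor more positive responses than an adaptive strategy. We also obtain the explicit non-adaptive construction from a short doubling argument, in place of the theorem of Porat and Rothschild.
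\end{abstract}

\section{Introduction}

In {\em group testing} one has to identify at most $d$ defectives among $n$ elements. A test is applied to a subset of the elements, called a {\em pool}, and its response is positive when the pool contains a defective. The problem goes back to Dorfman's work on blood screening \cite{dor}, and the usual measure of cost is the number of tests.

Sometimes a positive test has a cost of its own, as when the pool contains a leaking radioactive source. With this motivation, De Bonis \cite{db} studied strategies that use at most $t$ tests and receive at most $y$ positive responses. We call them {\em $(t,y)$-strategies}. Damaschke \cite{dam} sharpened the constant in the adaptive case, and Inan, Kairouz and \"Ozg\"ur \cite{iko} studied the related constraint that each element enters few pools.

The main result of \cite{db} is a two-sided estimate on the largest size $N$ of a $(p,d)$-cover free family on $t$ points in which any $d$ members cover at most $s$ points \cite[Theorems 4 and 7]{db}. The bounds for non-adaptive and two-stage strategies are deduced from it. In this paper we give short proofs of the estimate, correcting one side of it, and of these applications. Our proofs rely on no result of \cite{db} or of the other papers cited.

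\subsection{Summary of results}

{\em The upper bound.} Theorem~\ref{thm:upper} implies every case of \cite[Theorem 4]{db}, with its constants. For $d\ge 2p$, the original proof selects members greedily, passes to a residual family, removes repeated sets, builds an antichain and applies the LYM inequality. The shortest related argument that we know is F\"uredi's \cite{fur} for ordinary cover free families; versions for general $p$ appear in \cite{dgv,npr}. It combines an antichain bound with a sequence of estimates on the growth of a union. We keep the idea, due to Erd\H{o}s, Frankl and F\"uredi \cite{eff}, of looking at small sets that lie in few members. After that we only partition one union and take its $p$ smallest parts. F\"uredi's summation gives a better constant in the exponent, but the theorem does not need it.

{\em The lower bound.} With logarithms in base 2, put
\[
\Phi(x)=\frac{d+p}{e}\,2^{\frac{p}{d(d+p)}\left(x-d\log\frac{e(d+p)}{p}-\frac dp\right)},
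\qquad
L=\begin{cases}s&\text{if }t<2s,\\ s\log(et/s)&\text{if }t\ge 2s.\end{cases}
\]
Theorem 7 of \cite{db} asserts that $N\ge\Phi(L)$. {\em This statement is false, so we cannot prove it as printed.} Proposition~\ref{prop:false} shows that a bound valid for all $p$ and $d$ needs both a restriction on $s$ and a smaller coefficient of $L$. Theorem~\ref{thm:lower} gives
\[
N\ge\Phi(2L/5)\qquad\text{whenever } d\le s\le t,
\]
and $2/5$ can be replaced by $1-o(1)$ when $s/d$ and $t/s$ both tend to infinity. Thus for $s\ge d$ the exponent has the order claimed in \cite{db}. We do not recover the explicit constants that Theorems 8, 9, 14 and Corollary 2 of \cite{db} inherit from the printed statement.

The proof is the standard union bound for random codes of bounded weight (see \cite[Lecture 4]{nr}), and we claim no novelty for that method. Its advantage here is that the constraint on unions holds automatically, so the conditional probabilities of the original argument disappear.

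{\em Group testing.} Let $n>d$ and $d\le y\le t$. Every $(t,y)$-strategy satisfies $y\log(et/y)\ge d\log(n/d)$. We show that a two-stage $(t,y)$-strategy exists when $y\log(et/y)\ge18d\log(en/d)$, and an explicit non-adaptive one when $y\log(et/y)\ge60d^2\log n$. We also recover the nearly matching non-adaptive lower bound of \cite{db}.

The explicit construction of \cite{db} rests on the theorem of Porat and Rothschild \cite{pr}, who derandomize a random linear code by tracking conditional binomial probabilities. It then requires estimates on the $q$-ary entropy. Lemma~\ref{lem:double} replaces both steps, with the same running time and no use of finite fields or entropy.

Section~\ref{sec:ad} contains the counting bound for adaptive strategies, and Section~\ref{sec:cf} defines the families. Section~\ref{sec:na} proves the two sides of the estimate and gives the explicit construction. Section~\ref{sec:two} treats two-stage strategies.

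\section{Adaptive group testing}\label{sec:ad}

All parameters are positive integers. Strategies are deterministic and must identify every set of at most $d$ defectives among $n>d$ elements, and we always take $y\le t$. We write $[t]=\{1,\dots,t\}$ and use the standard inequality
\begin{equation}\label{eq:ball}
\sum_{i=0}^{r}\binom ti\le\Big(\frac tr\Big)^r\Big(1+\frac rt\Big)^t\le\Big(\frac{et}{r}\Big)^r
\qquad(1\le r\le t).
\end{equation}
The following bound and its argument come from \cite[Section 2]{db}. It will be our benchmark for two-stage strategies.

\begin{theorem}\label{thm:adaptive}
If a $(t,y)$-strategy exists, then $y\ge d$ and $y\log(et/y)\ge d\log(n/d)$.
\end{theorem}

\begin{proof}
Let $D$ be a set of $d$ defectives. For each $x\in D$, the runs on $D$ and on $D\setminus\{x\}$ diverge at a pool that meets $D$ only in $x$. Hence $y\ge d$. Distinct sets $D$ give response sequences that, padded with zeros, are distinct binary vectors of length $t$ with at most $y$ ones. By (\ref{eq:ball}), $(n/d)^d\le\binom nd\le(et/y)^y$.
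\end{proof}

\section{Cover free families and pools}\label{sec:cf}

A list of $t$ pools is described by sets $F_1,\dots,F_n\subseteq[t]$, where $F_j$ records the pools that contain element $j$. The set of positive pools is the union of the members $F_j$ with $j$ defective.

\begin{definition}[\cite{db}]
Let $s\le t$. A family $F_1,\dots,F_n\subseteq[t]$ is {\em $\cup_{\le s}$ $(p,d)$-cover free} if the union of any $d$ members has at most $s$ points and does not contain $p$ other members. We write $N=N(p,d,s,t)$ for the largest possible $n$.
\end{definition}

Members are distinguished by their indices and may be equal as sets, like the columns of the random matrix in \cite{db}. Our upper bounds and counterexamples hold all the more for families of distinct sets.

A family of $d+p-1$ empty sets shows that $N\ge d+p-1$. If $n\ge d+p$, the two conditions also hold for unions of {\em at most} $d$ members, because a smaller set of indices can be enlarged to size $d$ while avoiding any $p$ other indices. In particular, such a union contains at most $d+p-1$ members in all.

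\section{Non-adaptive group testing}\label{sec:na}

\subsection{The negative result}

\begin{theorem}\label{thm:upper}
Let $s\le t$.
\begin{itemize}
\item[(a)] For all $p$ and $d$, \ $N\le(d+p-1)\min\{2^{t/d},(et/s)^{s/d}\}$.
\item[(b)] If $d\ge2p$, then with $k=\lfloor d/(2p)\rfloor$ and $m=k(pk+1)$,
\[
N\le p\Big(\frac{etm}{s}\Big)^{\lceil s/m\rceil}+pk+p-1 .
\]
\item[(c)] If $p=d=1$, then $N\le\binom{t}{\min\{s,\lceil t/2\rceil\}}$.
\end{itemize}
\end{theorem}

Since $m\le d(d+2)/(4p)$ and $pk+p-1\le d/2+2p-2$, part (b) implies the last case of \cite[Theorem 4]{db}. Parts (a) and (c) contain the other four cases.

\begin{proof}
Each bound is at least $d+p-1$; for (b), note that $pem>4pk>d$. So consider a family with $n\ge d+p$ members.

(a) We count as D'yachkov and Rykov do \cite{dr}. Map each of the $n^d$ sequences of $d$ indices to the union of the corresponding members. By (\ref{eq:ball}) there are at most $\min\{2^t,(et/s)^s\}$ possible unions. Each contains at most $d+p-1$ members, and so arises from at most $(d+p-1)^d$ sequences.

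(b) Put $r=\lceil s/m\rceil$. Call a set {\em rare} if it has at most $r$ points and lies in at most $p$ members. By (\ref{eq:ball}), at most $p(et/r)^r\le p(etm/s)^r$ members contain a rare set. If the bound fails, there are therefore $pk+p$ members, say $F_1,\dots,F_{pk+p}$, that contain no rare set.

Their union $U$ has at most $s$ points, since $pk+p\le d$. Partition $U$ into possibly empty parts $A_i\subseteq F_i$, and renumber so that $|A_1|\le\dots\le|A_{pk+p}|$. The last $pk+1$ parts have size at least $|A_p|$, so
\[
|A_1|\le\dots\le|A_p|\le\frac{s}{pk+1}\le kr .
\]
Cut each of $A_1,\dots,A_p$ into at most $k$ pieces of size at most $r$. No piece is rare, so each piece lies in a member other than $F_1,\dots,F_p$. These members, together with $F_{p+1},\dots,F_{pk+p}$, cover $U$. Thus at most $2pk\le d$ other members cover $F_1,\dots,F_p$, a contradiction.

(c) This is Lubell's argument \cite{lub}. A uniformly random maximal chain of subsets of $[t]$ contains at most one member. It contains $F_i$ with probability $1/\binom t{|F_i|}\ge1/\binom{t}{\min\{s,\lceil t/2\rceil\}}$. Sum over $i$.
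\end{proof}

The next corollary gives the bound of \cite[Theorem 6]{db} for $d\ge3$. For $d\le2$, Theorem~\ref{thm:adaptive} already gives the right order.

\begin{corollary}
Let $d\ge3$, $k=\lfloor(d-1)/2\rfloor$ and $m=k(k+1)$. Every non-adaptive $(t,y)$-strategy satisfies
\[
y\ge m\left(\frac{\log(n-k)}{\log(etm/y)}-1\right).
\]
\end{corollary}

\begin{proof}
If a member lay in the union of $d-1$ others, two sets of at most $d$ defectives would give the same responses \cite{ks}. Hence $n\le N(1,d-1,y,t)\le(etm/y)^{y/m+1}+k$.
\end{proof}

\subsection{Large $\cup_{\le s}$ $(p,d)$-cover free families}

\begin{theorem}\label{thm:lower}
Let $d\le s\le t$. For every $p$ and every integer $w$ with $1\le w\le s/d$,
\[
N\ge\Phi\Big(dw\log\frac{t}{dw}\Big).
\]
Moreover, $N\ge\Phi(2L/5)$.
\end{theorem}

\begin{proof}
Put $\ell=d+p$, $X=\Phi(dw\log\frac t{dw})$ and $n=\lceil X\rceil$. We may assume $n\ge\ell$. Form each of $F_1,\dots,F_n$ from $w$ independent uniform draws from $[t]$. Any $d$ members cover at most $dw\le s$ points. The $pw$ draws of $p$ other given members all fall among these points with probability at most $(dw/t)^{pw}$. Since $\binom n\ell\le2(n-1)^\ell/\ell!<2(eX/\ell)^\ell$, the family fails with probability at most
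\[
\binom n\ell\binom\ell p\Big(\frac{dw}t\Big)^{pw}
<2\Big(\frac{eX}{\ell}\Big)^{\ell}\Big(\frac{e\ell}{p}\Big)^{p}\Big(\frac{dw}t\Big)^{pw}=1,
\]
where the equality is the definition of $X$. This proves the first bound.

For the second we choose $w$. If $t<2d$, then $L=s<2d$ and $\Phi(2L/5)<\ell/e<\ell-1$, so there is nothing to prove. Otherwise put $u=\min\{s,t/2\}$ and $w=\lfloor u/d\rfloor\ge1$, so that $u/2\le dw\le u$. As $t/u\ge2$, the concave function $x\log(t/x)$ is at least $\frac u2\log\frac{2t}u$ at both ends of $[u/2,u]$, and hence at $dw$. If $t<2s$, this value is $t/2\ge L/2$. If $t\ge2s$, it is $\frac s2\log\frac{2t}s$, which is at least $2L/5$ because $32t/s\ge e^4$.
\end{proof}

For $t\ge2s$, the choice $w=\lfloor s/d\rfloor$ gives $N\ge\Phi((s-d)\log(t/s))$. The argument of $\Phi$ is $(1-o(1))L$ when $s/d$ and $t/s$ tend to infinity. It cannot be replaced by $L$ in general.

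\begin{proposition}\label{prop:false}
The inequality $N\ge\Phi(L)$ fails in each of the following cases:
\begin{itemize}
\item[(a)] $d$ and $p\ge5d$ are fixed, $t=2s$, and $s$ is large;
\item[(b)] $p=1$, the values $s<d$ are fixed, and $t$ is large.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Theorem~\ref{thm:upper}(a) gives $N\le(d+p-1)2^{2s/d}$. But $\Phi(L)$ is a positive constant times $2^{cs/d}$, where $c=\frac p{d+p}\log(2e)\ge\frac56\log(2e)>2.03$.

(b) Among $d+1$ members, each would have a point that lies in none of the other $d$. Then $d$ of them would cover at least $d>s$ points. So $N=d$, whereas $\Phi(L)$ tends to infinity with $t$.
\end{proof}

One faulty step in the proof in \cite{db} is the estimate $(1-z^d)^a\le1-z^d$, where $z$ is the probability of a zero entry. It is applied throughout a sum that includes $a=0$.

Proposition~\ref{prop:false} does not determine all the parameters for which the printed bound fails, and we leave its case $t<2s$ undecided. For $p=1$, $d=6$ and $s=t$, that case would give cover free families of rate $1/42\approx0.0238$, above the lower bound $0.0194$ tabulated in \cite{dpsv}.

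\subsection{An explicit non-adaptive algorithm}

We build a code by adding one generator at a time, as in the greedy proof of the Gilbert--Varshamov bound for linear codes. Each generator is chosen symbol by symbol using exponential weights, a standard device in derandomization \cite{rag}. The closest earlier result is \cite{pr}, which attains the exact Gilbert--Varshamov bound. The following estimate is all that the application requires.

\begin{lemma}\label{lem:double}
Let $q$ be a power of two and let $2\le n\le(q/(ed))^{w/d}$. With $O(nw)$ arithmetic operations one can find $n$ words in $\{0,\dots,q-1\}^w$, any two of which agree in fewer than $w/d$ positions.
\end{lemma}

\begin{proof}
We maintain a set $C$ of words that has the required agreement property and is closed under bitwise exclusive or, written $\oplus$. Initially $C=\{0\}$. While $|C|<n$, we find a word $v$ that agrees with each word of $C$ in fewer than $w/d$ positions, and replace $C$ by $C\cup(C\oplus v)$. This doubles $C$. It preserves the agreement property, since $c$ and $c'\oplus v$ agree exactly where $c\oplus c'$ and $v$ do, while $c\oplus v$ and $c'\oplus v$ agree exactly where $c$ and $c'$ do.

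To find $v$, put $\lambda=\lceil q/d\rceil>1$ and give each $c\in C$ weight 1. For $i=1,\dots,w$, choose the symbol $v_i$ so that the words with $c_i=v_i$ have the least total weight, and multiply their weights by $\lambda$. Each step multiplies the total weight of $C$ by at most $1+(\lambda-1)/q\le1+1/d$. So a word that agrees with $v$ in $a$ positions ends with weight
\[
\lambda^a\le|C|(1+1/d)^w<ne^{w/d}\le(q/d)^{w/d}\le\lambda^{w/d},
\]
and $a<w/d$ as required.

Only the first $\min\{q,|C|+1\}$ symbols need to be examined, because if $q>|C|$ one of them is unused in position $i$. Hence a doubling takes $O(w|C|)$ operations, and these costs sum to $O(nw)$.
\end{proof}

We now obtain the upper bound and construction time of \cite[Theorem 12]{db}, with the condition on the number of tests made explicit.

\begin{theorem}\label{thm:explicit}
If $d\le y\le t$ and $y\log(et/y)\ge60d^2\log n$, then a non-adaptive $(t,y)$-strategy can be constructed deterministically in time
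$O\big(n\lceil d\log n/\log(et/y)\rceil\big)$, with unit cost for operations on $O(\log n)$-bit integers.
\end{theorem}

\begin{proof}
If $t\ge n$, test the elements individually. Otherwise $\Lambda=\log(et/y)\le3\log n$. Put $w=\lceil d\log n/\Lambda\rceil\le4d\log n/\Lambda$, so that $dw\le y/15$. Let $q$ be the largest power of two with $qw\le t$. Then
\[
\frac q{ed}>\frac{t}{2edw}\ge\frac{15t}{2ey}>2^\Lambda,
\]
so $(q/(ed))^{w/d}\ge n$ and Lemma~\ref{lem:double} applies. Its weights stay below $ne^{w/d}\le n^5$, since $\Lambda\ge\log e$.

Following Kautz and Singleton \cite{ks}, replace each word $c$ by the set $\{(i,c_i):i\in[w]\}$, in a ground set of $qw\le t$ points. These sets have $w$ points, and any two share fewer than $w/d$. Hence a union of at most $d$ of them has at most $dw\le y$ points and contains no other. The defectives are exactly the elements all of whose pools are positive.
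\end{proof}

\section{Two-stage group testing}\label{sec:two}

A {\em trivial two-stage} strategy tests a fixed list of pools and then tests some elements individually. As in \cite{dgv,db}, we use a $(d,d)$-cover free family for the first stage.

\begin{theorem}\label{thm:two}
If $d\le y\le t$ and $y\log(et/y)\ge18d\log(en/d)$, then there is a trivial two-stage $(t,y)$-strategy.
\end{theorem}

\begin{proof}
Again we may assume $t<n$. Then $\Lambda=\log(et/y)$ is at most $M=\log(en/d)$. Put $w=\lceil2M/\Lambda\rceil$, so that $2\le w\le3M/\Lambda$ and $2d\le dw\le y/6$. With $t'=t-2d\ge5t/6$ we have $t'/(dw)\ge5t/y\ge\sqrt e\,2^\Lambda$. For $p=d$ one has $\Phi(x)\ge de^{-3/2}2^{x/(2d)}$, so Theorem~\ref{thm:lower} gives
\[
N(d,d,dw,t')\ge de^{-3/2}\Big(\frac{t'}{dw}\Big)^{w/2}\ge\frac de\,2^M=n .
\]
Test the $t'$ pools of such a family with $n$ members. At most $dw$ are positive. At most $2d-1$ elements lie in no negative pool, and they include all the defectives. Test these individually. In all there are fewer than $t$ tests and at most $dw+d\le y$ positive responses.
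\end{proof}

Every strategy needs $t\ge\log\binom nd\ge d\log(n/d)$ tests. Once $t$ exceeds this by a constant factor, two stages are asymptotically as good as full adaptivity.

\begin{corollary}
Let $n\ge2d$ and $t\ge18d\log(en/d)$. If there is an adaptive $(t,y_0)$-strategy, then there is a trivial two-stage strategy with at most $t$ tests and at most $400y_0$ positive responses.
\end{corollary}

\begin{proof}
If $400y_0\ge t$, apply Theorem~\ref{thm:two} with $y=t$. Otherwise put $y=400y_0$. Then $\ln(et/y_0)=\ln(et/y)+\ln400\le7\ln(et/y)$. Theorem~\ref{thm:adaptive} gives $y\ge d$ and
\[
y\log\frac{et}y\ge\frac{400}{7}\,d\log\frac nd\ge18d\log\frac{en}d,
\]
where the last step uses $n\ge2d$. So Theorem~\ref{thm:two} applies.
\end{proof}

\end{document}
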